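\documentclass[runningheads,a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,xspace}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newcommand{\ExpTime}{\textup{\textsc{ExpTime}}\xspace}
\newcommand{\cDom}{\ensuremath{\mathfrak{D}}\xspace}
\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}\xspace}
\newcommand{\DL}{\ensuremath{\mathcal{ALCOSCC}(\mathfrak{D})}\xspace}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Jmc}{\mathcal{J}}
\newcommand{\Smc}{\mathcal{S}}
\newcommand{\Tmc}{\mathcal{T}}
\newcommand{\Umc}{\mathcal{U}}
\newcommand{\Nbb}{\mathbb{N}}
\newcommand{\Sbb}{\mathbb{S}}
\newcommand{\Bfr}{\mathfrak{B}}
\newcommand{\Cfr}{\mathfrak{C}}
\newcommand{\con}{\mathfrak{con}}
\newcommand{\ex}[1]{\mathsf{#1}}
\newcommand{\JEPD}{\textsf{JEPD}\xspace}
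\newcommand{\JD}{\textsf{JD}\xspace}
\newcommand{\AP}{\textsf{AP}\xspace}
\newcommand{\dvd}{\mathrel{\mathsf{div}}}
\DeclareMathOperator{\suc}{\mathsf{succ}}
\DeclareMathOperator{\ars}{\mathsf{ars}}
\DeclareMathOperator{\nx}{\mathtt{next}}
\DeclareMathOperator{\CSP}{CSP}

\begin{document}
\title{Concrete Domains and Cardinality Restrictions in Description Logics:
A Short Proof by Star Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Concrete Domains and Cardinality Restrictions by Star Elimination}
\institute{}
\maketitle

\begin{abstract}
The description logic \DL can count role successors, compare their values in a
concrete domain~\cDom, and refer to individuals by name. Baader, Borgwardt,
De~Bortoli and Koopmann showed that its consistency problem is
\ExpTime-complete for every fixed $\omega$-admissible~\cDom with a finite
signature and a constraint satisfaction problem in \ExpTime. In this paper, we
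give a short proof of their theorem. It works with small star-shaped
interpretations, each containing all named individuals, and discards a star
when one of its elements matches the centre of no remaining star. A pigeonhole
argument shrinks the stars of any model, and amalgamation joins the surviving
stars into a model. Apart from this, the upper bound needs only the fact that
integer programming is in NP.
\end{abstract}

\section{Introduction}

Description logics (DLs)~\cite{BHLS17} express knowledge about an application
through inclusions between concepts, which denote sets of individuals. Much of
this knowledge is quantitative. \emph{Cardinality restrictions} speak about the
number of role successors of an individual: the inclusion
$\ex{Project}\sqsubseteq\suc(|\ex{staff}\cap\ex{Student}|<|\ex{staff}\cap\ex{Engineer}|)$
requires projects to employ fewer students than engineers. \emph{Concrete
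domain restrictions} speak about values attached to individuals: the concept
$\exists\,\ex{end},\ex{task}\ \ex{end}.{<}$ describes projects having a task
that ends after the project does.

Each mechanism is well understood in isolation. Baader~\cite{Baa17} added the
set and cardinality constraints of the logic QFBAPA~\cite{KuRi07} to the basic
DL \ALC and showed that reasoning with concept inclusions remains in \ExpTime.
Kupke, Pattinson and Schr\"oder~\cite{KPS20} obtained this bound for Presburger
modal logic with nominals. Concrete domains go back to~\cite{BaHa91} and easily
cause undecidability when concept inclusions are allowed~\cite{Lut04}. Lutz and
Mili\v{c}i\'c~\cite{LuMi07} proved decidability for $\omega$-admissible
concrete domains, a class that includes Allen's interval algebra, RCC8 and the
ordered rationals~\cite{LuMi07,BaRy22}. An \ExpTime bound for \ALC over such
domains, given a finite signature and a constraint satisfaction problem in
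\ExpTime, was established in~\cite{BDK24}. Demri and Gu~\cite{DeGu26} recently
gave an automata-based proof that also covers nominals and functional roles,
but not general cardinality restrictions.

Baader, Borgwardt, De~Bortoli and Koopmann~\cite{BBDK25} brought the two
mechanisms together in the DL \DL. It has nominals, and it can count successors
according to their values, as in
$\suc(10\cdot|\ex{task}\cap(\ex{end}<\nx\ex{end})|<|\ex{task}|)$, which says
that less than a tenth of the tasks end late. Their main theorem states that
consistency is still \ExpTime-complete under the above assumptions on~\cDom. We
know of no other proof than theirs. It represents the neighbourhood of an
individual by an \emph{augmented type}, consisting of a type, a bag of Venn
regions and a local constraint system. The algorithm guesses which names
coincide, how the values of named individuals compare, and an augmented type
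for each of them. It then eliminates augmented types by testing merged
constraint systems for satisfiability. The correctness proof has to translate
between these objects and interpretations in both directions.

In this paper, we prove the same theorem (Theorem~\ref{thm:main}) by working
with pieces of interpretations, called \emph{stars}, throughout. This
simplifies the argument in three ways. First, once nested concepts have been
given names, a star can be checked by the ordinary semantics. No types are
needed, and no induction on concepts relates them to a model. Second, we make a
star small by deleting some successors and duplicating others. A duplicate
inherits the values of its original, so counts and values need not be
reconciled afterwards, and Venn regions do not appear. Third, we match elements
by their \emph{profile}, which describes an element together with all named
individuals. Nominals then require no guessing, and whether two stars fit
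together is a test for equality of profiles.

The ingredients have known origins. Elimination is due to Pratt~\cite{Pra79},
and assembling a model from finite pieces is N\'emeti's mosaic
method~\cite{Nem95}. Star-shaped pieces are familiar from logics with
counting~\cite{Pra05}, and types that include all constants from guarded
logics~\cite{Gra99,KRS26}. Successors with multiplicities are used
in~\cite{KPS20}. Our pigeonhole argument is that of Eisenbrand and
Shmonin~\cite{EiSh06}, which also underlies~\cite{KuRi07,Baa17}, in its
lexicographic form (see, e.g.,~\cite{RoWe24}). Finding values by amalgamation
and compactness is the method of~\cite{LuMi07,BDK24}, and~\cite{BBDK25} already
sets witnesses aside and gives surplus successors equal values. Our
contribution is the arrangement of these ideas into a short proof. We use none
of the lemmas of these papers. The only results taken from the literature are
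Proposition~\ref{prop:np} below and, for the lower bound, two textbook facts
about \ALC.

\section{Preliminaries}

\paragraph{Concrete domains.}
A \emph{concrete domain} \cDom is a non-empty set $D$ with a non-empty family
of predicates $P$, each interpreted by a relation $P^D\subseteq D^k$ of some
arity $k\ge 1$.\footnote{A nullary predicate would be a truth value and could
be evaluated in the input.} A \emph{constraint system} $\Cfr$ is a set of
constraints $P(v_1,\dots,v_k)$ over variables, and $V(\Cfr)$ is the set of its
variables. A \emph{solution} is a map from these variables to $D$ that makes
all constraints true. The problem $\CSP(\cDom)$ is to decide whether a finite
system has a solution. A system is \emph{complete} if, for every arity $k$ of a
predicate, it contains exactly one constraint on each $k$-tuple of its
variables.

\begin{definition}[\cite{BDK24,BBDK25}]
The concrete domain \cDom is \emph{\ExpTime-$\omega$-ad\-mis\-sible} if it has
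finitely many predicates, $\CSP(\cDom)$ is in \ExpTime, and the following hold.
\begin{description}
\item[\JEPD] For every arity $k$ of a predicate, the $k$-ary predicates
  partition $D^k$.
\item[\JD] Equality on $D$ is definable by a formula without quantifiers and
  equality.
\item[\AP] If $\Bfr$ and $\Cfr$ are finite, complete and satisfiable, and they
  contain the same constraints over $V(\Bfr)\cap V(\Cfr)$, then $\Bfr\cup\Cfr$
  is satisfiable.\footnote{In~\cite{BDK24,BBDK25}, \AP is stated for arbitrary
  systems. That implies the version given here, which is the one
  of~\cite{LuMi07}.}
\item[\textsf{Compactness}] A countable system is satisfiable if all its finite
  subsystems are.
\end{description}
\end{definition}
By \JEPD, the constraints made true by a map $h\colon X\to D$ form a complete
system with variable set $X$. Also by \JEPD,
\begin{equation}\label{eq:exact}
\text{a solution of a complete system $\Cfr$ satisfies no other constraint over
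$V(\Cfr)$.}
\end{equation}

\paragraph{Set and cardinality constraints.}
\emph{Set terms} are formed from set variables, $\emptyset$ and the universe
$\Umc$ with $\cap$, $\cup$ and the complement ${\cdot}^c$ relative to $\Umc$. A
\emph{set constraint} is $s\subseteq t$ or $s=t$ for set terms $s,t$. A
\emph{numerical constraint} is $\ell=\ell'$, $\ell<\ell'$ or $z\dvd\ell$ ($z$
divides $\ell$), where $z\in\Nbb$ and $\ell,\ell'$ are expressions
$z_0+z_1|s_1|+\dots+z_k|s_k|$ with $z_i\in\Nbb$ and set terms $s_i$. Numbers
are written in binary. If variables over $\Nbb$ take the place of the
cardinalities $|s_i|$, we speak of an \emph{arithmetic constraint}.

\begin{proposition}\label{prop:np}
Satisfiability over $\Nbb$ of Boolean combinations of arithmetic constraints is
in \textup{NP}, and hence in \ExpTime.
\end{proposition}
This is the usual consequence of integer programming being in NP~\cite{Pap81}:
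one guesses which constraints hold, and expresses divisibility and its negation
with variables for quotient and remainder.

\section{Syntax and Semantics of \texorpdfstring{\DL}{ALCOSCC(D)}}

We recall the logic of~\cite{BBDK25}. It uses concept names $A$, role names
$r$, individual names $a$ and feature names $f$. \emph{Concepts} are given by
\[
C ::= A \mid \{a\} \mid \neg C \mid C\sqcap C \mid \exists p_1,\dots,p_k.P
\mid \suc(\con).
\]
In a \emph{CD-restriction} $\exists p_1,\dots,p_k.P$, the predicate $P$ is
$k$-ary and each \emph{feature path} $p_i$ has the form $f$ or $rf$. In a
\emph{$\suc$-restriction}, $\con$ is a set or numerical constraint whose set
variables are role names, concepts and \emph{feature roles}
$P(\alpha_1,\dots,\alpha_k)$, where each $\alpha_i$ has the form $f$ or
$\nx f$. The concept $\exists r.C$ abbreviates $\suc(0<|r\cap C|)$, and $\top$
abbreviates a tautology.

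An \emph{interpretation} $\Imc$ has a non-empty domain $\Delta^\Imc$ and
provides sets $A^\Imc$, binary relations $r^\Imc$, elements $a^\Imc$ and
partial functions $f^\Imc\colon\Delta^\Imc\rightharpoonup D$. Different names
may denote the same element. The elements $a^\Imc$ are \emph{named}, and all
others are \emph{anonymous}. We call the pairs in $r^\Imc$ \emph{edges}, write
$r^\Imc(d)$ for the set of $r$-successors of $d$, and require the set
$\ars^\Imc(d):=\bigcup_r r^\Imc(d)$ of all successors to be finite for
every~$d$.

Negation and conjunction are read as usual, and $\{a\}^\Imc:=\{a^\Imc\}$. The
restriction $\exists p_1,\dots,p_k.P$ holds at $d$ if there are
\emph{witnesses} $e_1,\dots,e_k$ such that
$(f_1^\Imc(e_1),\dots,f_k^\Imc(e_k))$ is defined and lies in $P^D$, where
$e_i=d$ if $p_i=f_i$, and $e_i\in r_i^\Imc(d)$ if $p_i=r_if_i$. The restriction
$\suc(\con)$ holds at $d$ if $\con$ is true under the assignment
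$\sigma^\Imc_d$ with
\[
\sigma^\Imc_d(\Umc):=\ars^\Imc(d),\qquad
\sigma^\Imc_d(r):=r^\Imc(d),\qquad
\sigma^\Imc_d(C):=C^\Imc\cap\ars^\Imc(d).
\]
To a feature role $P(\alpha_1,\dots,\alpha_k)$, it assigns the set of all
$e\in\ars^\Imc(d)$ for which the tuple obtained by reading $f$ as $f^\Imc(d)$
and $\nx f$ as $f^\Imc(e)$ is defined and lies in~$P^D$.

A \emph{TBox} $\Tmc$ is a finite set of inclusions $C\sqsubseteq C'$. An
element $d$ \emph{satisfies} $\Tmc$ in $\Imc$ if $d\in C^\Imc$ implies
$d\in C'^\Imc$ for each of them. If all elements satisfy $\Tmc$, then $\Imc$ is
a \emph{model}, and $\Tmc$ is \emph{consistent} if it has a model.

\section{Deciding Consistency}

We fix an \ExpTime-$\omega$-admissible concrete domain \cDom and a TBox $\Tmc$,
which we first simplify. Working from the inside out, we replace every concept
$C$ used as a set variable by a fresh concept name $A_C$, and add
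$A_C\sqsubseteq C$ and $C\sqsubseteq A_C$. We then rewrite $s\subseteq t$ as
$|s\cap t^c|=0$, and $s=t$ as $|(s\cap t^c)\cup(t\cap s^c)|=0$. Role names not
occurring in $\Tmc$ matter only through $\ars$, so if there are any, we merge
them into one. All other names not occurring in $\Tmc$ are dropped. These steps
take polynomial time and preserve consistency and inconsistency. From now on,
all constraints in $\suc$-restrictions are numerical, and the only concepts
inside them are concept names. Let $n$ be the length of the resulting TBox.

\begin{definition}
The \emph{facts} of $\Imc$ about a set $X\subseteq\Delta^\Imc$ are the
following expressions, where $d,d_1,\dots,d_k\in X$:
\begin{itemize}
\item $a=d$, if $a^\Imc=d$;
\item $A(d)$, if $d\in A^\Imc$;
\item $P(f_1[d_1],\dots,f_k[d_k])$, if $(f_1^\Imc(d_1),\dots,f_k^\Imc(d_k))$ is
  defined and lies in $P^D$.
\end{itemize}
Two interpretations \emph{agree on} a common subset $X$ of their domains if
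they have the same facts about $X$. Elements $d$ of $\Imc$ and $e$ of $\Jmc$
have the same \emph{profile} if $d\mapsto e$ and $a^\Imc\mapsto a^\Jmc$, for
all $a$, define a bijection that turns the facts of $\Imc$ about $d$ and the
named elements into exactly those of $\Jmc$ about $e$ and the named elements.
\end{definition}
We view each $f[d]$ as a variable. The facts of the third kind about
$\Delta^\Imc$ then form a complete and satisfiable constraint system
$\Cfr_\Imc$. By \JEPD, $f^\Imc(d)$ is defined iff some $P(f[d],\dots,f[d])$ is
a fact. Note that edges play no part in facts or profiles.

\begin{lemma}\label{lem:local}
Let $\Imc$ and $\Jmc$ agree on $X$, let $d\in X$, and let
$r^\Imc(d)=r^\Jmc(d)\subseteq X$ for all $r$. Then $d$ satisfies $\Tmc$ in
$\Imc$ iff it does so in $\Jmc$.
\end{lemma}
\begin{proof}
The facts about $X$ and the edges leaving $d$ determine which concept names,
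nominals and CD-restrictions hold at $d$. They also determine $\sigma_d$ on
role names, concept names and feature roles, and thus the truth at $d$ of the
$\suc$-restrictions in $\Tmc$. Each side of an inclusion is a Boolean
combination of these concepts. \qed
\end{proof}

It is therefore enough to look at one element and its successors at a time.

\begin{definition}
A \emph{star} is a finite interpretation $\Smc$ with a distinguished element,
its \emph{centre}, at which all edges start. It is \emph{legal} if its centre
satisfies $\Tmc$. A set of stars is \emph{closed} if every element of each of
its stars has the same profile as the centre of one of its stars.
\end{definition}
Being an interpretation, a star contains all named elements, whether or not
they are successors of the centre. The centre may be named, and it may be its
own successor. Since $\Tmc$ can demand exponentially many successors, we let
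one element stand for several.

\begin{definition}
A \emph{weighting} of a star $\Smc$ is a map $w\colon\Delta^\Smc\to\Nbb$ that
takes the value $1$ on the centre and on all named elements. The star $\Smc[w]$
keeps these elements and replaces every other element $e$ by $w(e)$ copies,
each with the concept names, feature values and incoming edges of $e$. We call
$\Smc$ \emph{viable} if $\Smc[w]$ is legal for some weighting $w$ that is
positive everywhere.
\end{definition}
We count a kept element as its own copy, and write $w(Z):=\sum_{e\in Z}w(e)$.
Let $c$ be the centre. A copy has the same values as its original and is
related to $c$ and to the named elements in the same way. This gives the
following properties.
\begin{description}
\item[(W1)] A copy has the same profile in $\Smc[w]$ as its original has in
  $\Smc$.
\item[(W2)] $|\sigma^{\Smc[w]}_c(s)|=w(\sigma^\Smc_c(s))$ for every set term
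  $s$ of $\Tmc$.
\item[(W3)] A CD-restriction holds at $c$ in $\Smc[w]$ iff it holds at $c$ in
  $\Smc$ with witnesses of positive weight. The concept names and nominals that
  hold at $c$ do not change.
\end{description}

\begin{example}
Over $(\mathbb{Q},<,=,>)$, consider
$\top\sqsubseteq(\exists f,rf.{<})\sqcap\suc(|r|=1000)$. Let $\Smc$ consist of
a centre with $f$-value $0$ and one $r$-successor with $f$-value $1$, both in
no concept name. This star is not legal, but the weight $1000$ shows that it is
viable. Its two elements have the same profile, so $\{\Smc\}$ is closed. This
two-element star thus represents a model, although all models are infinite.
\end{example}

The next lemma shows that stars with at most $B:=4n^2+n+1$ elements suffice.

\begin{lemma}\label{lem:small}
Every legal star can be turned into a viable star with at most $B$ elements by
deleting anonymous elements other than the centre.
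\end{lemma}
\begin{proof}
Let $\Smc$ be legal with centre $c$. Let $K$ consist of $c$, the named
elements, and one tuple of witnesses for each CD-restriction of $\Tmc$ that
holds at $c$. Then $|K|\le n+1$. Let $s_1,\dots,s_m$, with $m\le n$, be the set
terms whose cardinalities occur in $\Tmc$, and put $Z_i:=\sigma^\Smc_c(s_i)$.
Order the elements of $\Smc$, and take the lexicographically least weighting
$w$ such that
\begin{equation}\label{eq:weights}
w(e)=1\ \text{ for all } e\in K
\qquad\text{and}\qquad
w(Z_i)=|Z_i|\ \text{ for } i=1,\dots,m.
\end{equation}
It exists because the constant weighting $1$ satisfies~\eqref{eq:weights}. By
(W2), the same $\suc$-restrictions of $\Tmc$ hold at $c$ in $\Smc[w]$ as in
$\Smc$. By (W3) and the choice of $K$, this is also true of the
CD-restrictions, concept names and nominals. Hence $\Smc[w]$ is legal, and
deleting the elements of weight $0$ from $\Smc$ leaves a viable star.

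It remains to bound the size $q$ of $E:=\{e\notin K\mid w(e)>0\}$. Suppose that
two different sets $X,Y\subseteq E$ satisfy $|X\cap Z_i|=|Y\cap Z_i|$ for all
$i$, and let $\mathbf{1}_X,\mathbf{1}_Y$ be their characteristic functions.
Then $w+\mathbf{1}_X-\mathbf{1}_Y$ and $w-\mathbf{1}_X+\mathbf{1}_Y$ are both
non-negative and satisfy~\eqref{eq:weights}. One of them is lexicographically
smaller than $w$, which is impossible. So $X\mapsto(|X\cap Z_i|)_{i\le m}$ is
injective on the subsets of $E$, and $2^q\le(q+1)^m$. For $q\ge1$ we have
$q+1\le(1+\sqrt q)^2\le 2^{2\sqrt q}$, whence $q\le 2m\sqrt q$. Thus
$q\le 4n^2$. \qed
\end{proof}

The \emph{code} of a star lists its domain, centre, edges and facts. It
determines the profiles of the elements. Together with $w$, it determines the
code of $\Smc[w]$ up to renaming, so by Lemma~\ref{lem:local} it also
determines viability. Algorithm~\ref{alg:stars} can therefore represent stars
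by their codes, and never handles elements of $D$.

\begin{algorithm}[tb]
\caption{Star elimination for \DL}\label{alg:stars}
\begin{algorithmic}[1]
\Require A TBox $\Tmc$, simplified as above
\Ensure Whether $\Tmc$ is consistent
\State $\Sbb\gets$ all viable stars with domain contained in $\{1,\dots,B\}$,
  one per code
\While{some $\Smc\in\Sbb$ has an element whose profile is that of no centre in
  $\Sbb$}
  \State remove $\Smc$ from $\Sbb$
\EndWhile
\State \Return \textsc{consistent} if $\Sbb\neq\emptyset$, and
  \textsc{inconsistent} otherwise
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sound}
If Algorithm~\ref{alg:stars} returns \textsc{consistent}, then $\Tmc$ has a
model.
\end{lemma}
\begin{proof}
The algorithm ends with a non-empty closed set of viable stars. Replace each
such star $\Smc$ by a legal $\Smc[w]$ with positive $w$. By (W1), this yields a
non-empty closed set $\Sbb$ of legal stars.

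We construct a finite or infinite sequence $\Smc_0,\Smc_1,\dots$ of members of
$\Sbb$, with their elements renamed to natural numbers, and with centres
$c_0,c_1,\dots$. The star $\Smc_0$ is arbitrary, and $N$ denotes its set of
named elements. For $i\ge1$, let $\Delta_i$ be the union of the domains of
$\Smc_0,\dots,\Smc_{i-1}$. If all elements of $\Delta_i$ are among
$c_0,\dots,c_{i-1}$, we stop. Otherwise, let $c_i$ be the least one that is
not, and pick $j<i$ such that $\Smc_j$ contains $c_i$. Since $\Sbb$ is closed,
it has a member whose centre has the profile of $c_i$ in $\Smc_j$. We obtain
$\Smc_i$ from this member by renaming its centre to $c_i$, the element named
$a$ to $a^{\Smc_j}$ for each $a$, and the remaining elements to numbers outside
$\Delta_i$. Equality of profiles makes this renaming possible and ensures that
\begin{equation}\label{eq:overlap}
\Delta^{\Smc_i}\cap\Delta_i=N\cup\{c_i\}\subseteq\Delta^{\Smc_j},
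\quad\text{and $\Smc_i$ and $\Smc_j$ agree on this set.}
\end{equation}
All stars of the sequence interpret the individual names alike.
By~\eqref{eq:overlap} and induction, any two of them that contain an element
$e$ agree on $\{e\}$, and so on the concept names of $e$ and the features
defined at $e$. Since we always choose the least candidate, every element is
the centre of exactly one star of the sequence.

Next, we show by induction that $\Cfr_{\Smc_0}\cup\dots\cup\Cfr_{\Smc_i}$ is
satisfiable. This is clear for $i=0$. For $i\ge1$, take a solution of
$\Cfr_{\Smc_0}\cup\dots\cup\Cfr_{\Smc_{i-1}}$, and let $\Bfr$ be the finite
complete system of all constraints that it makes true. With $j$ as
in~\eqref{eq:overlap}, every variable shared by $\Bfr$ and $\Cfr_{\Smc_i}$ has
the form $f[e]$ with $e\in N\cup\{c_i\}$, and so occurs in $\Cfr_{\Smc_j}$ as
well. Over the shared variables, $\Bfr$ has the same constraints as
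$\Cfr_{\Smc_j}$ by~\eqref{eq:exact}, and $\Cfr_{\Smc_j}$ has the same
constraints as $\Cfr_{\Smc_i}$ by~\eqref{eq:overlap}. By \AP,
$\Bfr\cup\Cfr_{\Smc_i}$ is satisfiable, which completes the induction.

By compactness, $\bigcup_i\Cfr_{\Smc_i}$ has a solution $h$. Define $\Imc$ by
\[
\Delta^\Imc:=\bigcup\nolimits_i\Delta^{\Smc_i},\qquad
A^\Imc:=\bigcup\nolimits_i A^{\Smc_i},\qquad
r^\Imc:=\bigcup\nolimits_i r^{\Smc_i},\qquad
a^\Imc:=a^{\Smc_0},
\]
and put $f^\Imc(e):=h(f[e])$ if the variable $f[e]$ occurs in
$\bigcup_i\Cfr_{\Smc_i}$, leaving $f^\Imc(e)$ undefined otherwise. Then $\Imc$
agrees with each $\Smc_i$ on $\Delta^{\Smc_i}$. We have seen this for
individual names, concept names and definedness of features, and for
constraints it follows from~\eqref{eq:exact}. As the centres are distinct, the
edges leaving $c_i$ in $\Imc$ are exactly those of $\Smc_i$. So every element
$c_i$ of $\Imc$ has finitely many successors and, by Lemma~\ref{lem:local},
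satisfies $\Tmc$. \qed
\end{proof}

\begin{lemma}\label{lem:complete}
If $\Tmc$ has a model, then Algorithm~\ref{alg:stars} returns
\textsc{consistent}.
\end{lemma}
\begin{proof}
Let $\Imc$ be a model and $d\in\Delta^\Imc$. Restrict $\Imc$ to $d$, its
successors and the named elements, and keep only the edges leaving $d$. By
Lemma~\ref{lem:local}, this is a legal star with centre $d$. Shrink it to a
viable star $\Smc_d$ using Lemma~\ref{lem:small}. Every element $e$ of $\Smc_d$
has the same profile there as in $\Imc$, and hence the same as the centre of
$\Smc_e$. After renaming, the codes of the stars $\Smc_d$ therefore form a
non-empty closed subset of the set computed in Line~1. The loop never removes a
member of a closed subset, since the first such member to be removed would
still find all the centres it needs. \qed
\end{proof}

\begin{theorem}\label{thm:main}
For every \ExpTime-$\omega$-admissible concrete domain \cDom, consistency of
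\DL TBoxes is \ExpTime-complete.
\end{theorem}
\begin{proof}
Satisfiability of an \ALC concept $C$ w.r.t.\ a TBox is \ExpTime-hard, and if
there is a model then there is a finite one~\cite{Sch91,BHLS17}. Adding
$\{a\}\sqsubseteq C$ to the TBox reduces this problem to ours.

For the upper bound, Lemmas~\ref{lem:sound} and~\ref{lem:complete} leave only
the running time of Algorithm~\ref{alg:stars} to be checked. Since \cDom is
fixed and has finitely many predicates, the codes in Line~1 have length
polynomial in $n$, and we can enumerate all candidates in exponential time. A
list of edges from the centre and of facts is the code of a star iff it assigns
one element to each individual name and its constraints form a complete and
satisfiable system. Indeed, by~\eqref{eq:exact}, any solution then provides
feature values with exactly the listed facts. This test takes one call to
$\CSP(\cDom)$ on an input of polynomial size.

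To test whether a star $\Smc$ with centre $c$ is viable, take a variable $w_e$
for each element $e$. Require $w_e=1$ for $c$ and the named elements, and
$0<w_e$ for the others. Read $\Tmc$ as a conjunction of implications. In it,
replace each $\suc(\con)$ by $\con$, with $\sum_{e\in\sigma^\Smc_c(s)}w_e$ in
place of each $|s|$, and replace the remaining concept names, nominals and
CD-restrictions by their truth values at $c$. The result is a Boolean
combination of arithmetic constraints, computed from the code in polynomial
time. By (W2) and (W3), its solutions are the positive weightings $w$ for which
$\Smc[w]$ is legal. By Proposition~\ref{prop:np}, viability can thus be decided
in exponential time.

Line~1 therefore takes exponential time. Two profiles can be compared in
polynomial time and every iteration removes a star, so the loop takes time
polynomial in $n$ and the initial size of $\Sbb$. \qed
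\end{proof}

\section{Conclusion}

We have reproved the \ExpTime-completeness theorem of~\cite{BBDK25} for \DL
over \ExpTime-$\omega$-admissible concrete domains. The proof keeps the two
quantitative mechanisms apart. Counting is dealt with inside a single star, by
Lemma~\ref{lem:small} and the viability test, while amalgamation and
compactness are used only to join stars in Lemma~\ref{lem:sound}. The condition
\JD is not used at all. We have not revisited the results of~\cite{BBDK25} on
feature assertions and undecidable extensions. The argument also does not
extend as it stands to inverse roles, since it relies on the fact that edges
into an element have no effect on the concepts that this element satisfies.

\end{document}
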